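\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}{Question}
\newtheorem*{introA}{Theorem \ref{thm:central}}
\newtheorem*{introB}{Theorem \ref{thm:reduction}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\TA}{\mathbb{TA}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\tc}{\mathrm{tc}}
\newcommand{\sub}{\mathcal{S}}
\DeclareMathOperator{\tconv}{tconv}
\DeclareMathOperator{\conv}{conv}

\title{An elementary classification of polytropes by central subdivisions}
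\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Am\'endola and Ferry showed that the tropical combinatorial types of full-dimensional polytropes, bounded or not, correspond to the regular central subdivisions of the fundamental polytopes of transitive digraphs. We give a short proof that needs no mixed subdivisions, Gr\"obner fans or products of simplices. It rests on one observation: rounding a point up to the polytrope enlarges its covector in an explicit way. For weighted directed acyclic graphs, we also give short proofs of their descriptions of the polytrope as a covector cell and by a unique minimal system of inequalities.
\end{abstract}

\maketitle

\section{Introduction}

The max-linear Bayesian networks of Gissibl and Kl\"uppelberg \cite{GK} model how extreme values spread along a weighted directed acyclic graph (DAG). In negative logarithmic coordinates, such a network is a random vector $X$ with $X=C\odot X\oplus Z$. Here $\oplus=\min$ and $\odot=+$, the matrix $C$ holds the edge weights, and $Z$ has independent entries. The observations lie in the set
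\[
  \Q(C)=\{\,x\in\RR^n/\RR\mathbf 1 \mid x_i-x_j\le c_{ij}\text{ for all } i,j\,\}.
\]
This set is a \emph{polytrope}: it is the tropical convex hull of finitely many points and it is convex in the ordinary sense. Its combinatorics can be read off from the \emph{fundamental polytope} $P_G$ of a digraph $G$, the convex hull of the origin and the roots $e_i-e_j$ for the edges $j\to i$. A subdivision of $P_G$ is \emph{central} if all its maximal cells have the origin as a vertex.

\begin{example}\label{ex:triangle}
Let $G$ have edges $1\to2$, $2\to3$ and $1\to3$ with weights $a$, $b$ and $c$. Then $P_G$ is a parallelogram, which we subdivide using the weights as heights. For $c<a+b$ it is cut along the diagonal through the origin, for $c=a+b$ it is not cut, and for $c>a+b$ it is cut along the other diagonal. So the subdivision is central exactly when the weights obey the triangle inequality. The two central subdivisions correspond to the two shapes of $\Q(C)$, with three facets and with two.
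\end{example}

Develin and Sturmfels \cite{DS} classified tropical polytopes by regular subdivisions of products of simplices. Building on this, Tran \cite{Tran} matched the types of the bounded polytropes of Joswig and Kulas \cite{JK} with cones of a Gr\"obner fan. Joswig and Schr\"oter \cite[Theorem 22]{JS} described the full-dimensional bounded types by central subdivisions. For finite metrics, Gordon and Petrov \cite{GP} and Delucchi, K\"uhne and M\"uhlherr \cite{DKM} studied a related link between Lipschitz polytopes and subdivisions of the root polytope.

Polytropes of DAGs are unbounded. Am\'endola and Ferry \cite[Theorem 3.9]{AF} extended the result of Joswig and Schr\"oter to cover them, and a simpler proof of their classification is our main purpose.

\begin{introA}
The tropical combinatorial types of full-dimensional polytropes in $\RR^n/\RR\mathbf 1$ correspond bijectively to the regular central subdivisions of the polytopes $P_G$, for $G$ a transitive digraph on $\{1,\dots,n\}$. Under this bijection, tropical equivalence becomes permutation of coordinates.
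\end{introA}

The proof in \cite{AF} passes through the Newton polytope of a product of $n$ tropical linear forms. It invokes the duality of Fink and Rinc\'on \cite{FR} between covector decompositions and mixed subdivisions, expresses the heights as optimal assignments, and then restricts to a translate of $P_G$ inside the Newton polytope.

We compare covectors and cells directly. For a point of the polytrope, both list the inequalities that are tight. Any other point $x$ can be rounded up to a point $y$ of the polytrope, and the covector of $x$ is then a restriction of the covector of $y$ (Lemma~\ref{lem:rounding}). This one fact shows both that the subdivision is central and that it determines the whole type. We quote only textbook facts on ordinary polyhedra and regular subdivisions.

The rounding map is classical. It is McShane's formula for Lipschitz extension \cite{McShane}, the $c$-transform of optimal transport \cite[Chapter 5]{Villani}, and residuation in tropical linear algebra \cite{Butkovic}. For matrices with finite entries, it is also known from \cite{DS} that the covectors on a tropical polytope determine all the others. Our contribution is to use the explicit form of this fact for Kleene stars in place of the duality theory.

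Two more theorems are highlighted in \cite{AF}. One identifies the polytrope of a DAG with a covector cell \cite[Theorem 3.5]{AF} and is contained in Proposition~\ref{prop:cell}. The other \cite[Theorem 4.10]{AF} concerns the \emph{weighted transitive reduction} $G^\flat$, which keeps an edge when it is the only shortest path between its endpoints.

\begin{introB}
Let $C$ be the weight matrix of a DAG $G$. A weighted digraph defines the polytrope $\Q(C)$ if and only if it contains $G^\flat$ with the original weights and each of its other edges $j\to i$ has weight at least the distance from $j$ to $i$ in $G$. So $G^\flat$ is the unique minimal such weighted digraph.
\end{introB}

Gissibl and Kl\"uppelberg \cite[Section 5]{GK} obtained the corresponding statement for coefficient matrices of max-linear models, and Sou \cite{Sou} treated the reduction of general systems of difference constraints. The proof in \cite{AF} modifies one edge at a time and compactifies the resulting cone of weights. Ours reads the answer off the usual shortest-path recursion.

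\subsection*{Outline}
Section~\ref{sec:prelim} fixes notation and proves the standard facts on polytropes that we use. Section~\ref{sec:central} contains the classification, and Section~\ref{sec:reduction} treats the weighted transitive reduction. We close with a question.

\section{Tropical preliminaries}\label{sec:prelim}

Let $\TT=\RR\cup\{\infty\}$ and $[n]=\{1,\dots,n\}$. Points of $\TA^{n-1}=\RR^n/\RR\mathbf 1$ are written as vectors in $\RR^n$. If $V\in\TT^{n\times m}$ has a finite entry in each row and each column, we put
\[
  \tconv(V)=\{\,V\odot\lambda\mid\lambda\in\RR^m\,\},\qquad (V\odot\lambda)_i=\min_j\,(v_{ij}+\lambda_j).
\]
A \emph{polytrope} is a convex set of this form.

\subsection{Kleene stars and covectors}
A \emph{weight matrix} is a matrix $C\in\TT^{n\times n}$ with zero diagonal. Its digraph has an edge $j\to i$ of weight $c_{ij}$ whenever $i\ne j$ and $c_{ij}<\infty$. A digraph is \emph{transitive} if edges $j\to k$ and $k\to i$ with $i\ne j$ force the edge $j\to i$.

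A weight matrix is a \emph{Kleene star} if $c_{ij}\le c_{ik}+c_{kj}$ for all $i,j,k$, that is, if $C\odot C=C$. The digraph of a Kleene star is transitive. If $C$ has no cycle of negative weight, then the distances $c^\star_{ij}$ from $j$ to $i$ form a Kleene star $C^\star\le C$. This applies to DAGs, and also whenever $\Q(C)\neq\varnothing$, as one sees by adding inequalities around a cycle.

The \emph{covector} of a point $x$ with respect to a weight matrix $C$ is
\[
  \tc(x)=\tc(x,C)=\{\,(j,i)\in[n]^2 \mid x_i-c_{ij}=\max_k\,(x_k-c_{kj})\,\}.
\]
We write $\TC(C)$ for the set of all covectors, ordered by inclusion. The \emph{closed cell} of $L\subseteq[n]^2$ is $\mathrm S_L(C)=\{x\mid L\subseteq\tc(x)\}$. Let $\Delta=\{(j,j)\mid j\in[n]\}$ be the diagonal matching.

The next two propositions are known; see \cite{JK}, \cite[Section 3.4]{JL} and \cite[Theorems 3.3 and 3.5]{AF}. We prove them so that nothing tropical has to be quoted.

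\begin{proposition}\label{prop:cell}
Let $C$ be a weight matrix without negative cycles. Then
\[
  \tconv(C^\star)=\Q(C^\star)=\Q(C)=\mathrm S_\Delta(C)\subseteq\tconv(C),
\]
and $c^\star_{ij}=\sup\{x_i-x_j\mid x\in\Q(C)\}$ for all $i,j$.
\end{proposition}

\begin{proof}
The diagonal of $C$ is zero, so each of the conditions $x\in\Q(C)$, $\Delta\subseteq\tc(x)$ and $C\odot x=x$ says that $x_i\le c_{ij}+x_j$ for all $i,j$. This gives the third equality and the inclusion. Adding inequalities along paths gives the second equality. As $C^\star$ is idempotent, its image is its set of fixed points, which gives the first.

In particular, the supremum is at most $c^\star_{ij}$. Take $x=C^\star\odot\lambda\in\Q(C)$ with $\lambda_j=0$ and all other $\lambda_k=t$. Then $x_j\le0$, and $x_i$ tends to $c^\star_{ij}$ as $t\to\infty$.
\end{proof}

\begin{proposition}\label{prop:star}
Every full-dimensional polytrope $P\subseteq\TA^{n-1}$ equals $\Q(C)$ for exactly one Kleene star $C$.
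\end{proposition}

\begin{proof}
Let $P=\tconv(V)$. A point $x$ lies in $P$ if and only if for each $i$ there is a $j$ with $v_{ij}<\infty$ and
\[
  x_k-x_i\le v_{kj}-v_{ij}\quad\text{for all }k.
\]
Indeed, if $x=V\odot\lambda$, take a $j$ attaining the minimum in row $i$. Conversely, these conditions give $x=V\odot\lambda$ for $\lambda_j=\max_k(x_k-v_{kj})$.

So $P$ is a finite union of polyhedra, and its boundary lies in finitely many hyperplanes of the form $x_k-x_i=\text{const}$. The closed convex hull of finitely many polyhedra is a polyhedron \cite[Theorem 19.6]{Rockafellar}. Hence $P$ is a polyhedron, and each of its facets spans one of these hyperplanes. Thus $P=\Q(C)$ for a weight matrix $C$. By Proposition~\ref{prop:cell}, we may replace $C$ by $C^\star$, and $P$ determines $C^\star$.
\end{proof}

Covectors depend on the choice of generators. As in \cite{Tran} and in the proof of \cite[Theorem 3.9]{AF}, the generators of a polytrope are taken to be the columns of its Kleene star.

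\begin{definition}
The \emph{tropical combinatorial type} of a full-dimensional polytrope with Kleene star $C$ is $\TC(C)$. Two such polytropes are \emph{tropically equivalent} if a pair of permutations of $[n]$, acting by $(j,i)\mapsto(\tau j,\sigma i)$, carries one type onto the other.
\end{definition}

\subsection{Regular subdivisions}
For a digraph $G$ on $[n]$, let $A_G=\{0\}\cup\{e_i-e_j\mid j\to i\in G\}$, so that $P_G=\conv(A_G)$. A height function $h\colon A_G\to\RR$ induces the \emph{regular subdivision} with cells
\[
  F(x)=\{\,a\in A_G\mid \langle x,a\rangle-h(a)\text{ is maximal}\,\},\qquad x\in\RR^n.
\]
Their convex hulls form a polyhedral complex with union $P_G$ \cite[Chapter 2]{DRS}. In particular, the maximal cells determine the subdivision. It is central if and only if $\{0\}$ is a cell and every cell lies in a cell containing $0$.

Each root in $A_G$ is a vertex of $P_G$, because all roots have the same length. So every subdivision determines $G$, and every root in $A_G$ lies in a maximal cell. In a central subdivision all points of $A_G$ are vertices, so it does not matter whether cells are viewed as point sets or as polytopes.

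Adding a constant to $h$ changes no cell, so we assume $h(0)=0$. Height functions on $A_G$ are then the same as weight matrices with digraph $G$, via $h(e_i-e_j)=c_{ij}$. We denote the subdivision by $\sub(C)$.

\section{Polytropes and central subdivisions}\label{sec:central}

We compare covectors with cells through the map $\pi(j,i)=e_i-e_j$. It sends $\Delta$ to $0$ and is injective outside $\Delta$. The link between tight inequalities and cells at the origin is the usual linear programming duality; compare \cite[Section 4]{Tran} and \cite[Section 4]{Ferry}.

\begin{lemma}\label{lem:dictionary}
Let $C$ be a weight matrix and $x\in\RR^n$.
\begin{enumerate}
\item We have $F(x)\subseteq\pi(\tc(x))$.
\item We have $0\in F(x)$ if and only if $\Delta\subseteq\tc(x)$, if and only if $x\in\Q(C)$. In this case $\tc(x)=\{(j,i)\mid x_i-x_j=c_{ij}\}$ and $F(x)=\pi(\tc(x))$.
\item The set $\Q(C)$ is full-dimensional if and only if $\Delta$ is a covector, if and only if $\{0\}$ is a cell.
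\end{enumerate}
\end{lemma}

\begin{proof}
Consider the matrix with entries $x_i-x_j-c_{ij}$, whose diagonal is zero. The cell $F(x)$ records its largest entries, and the covector $\tc(x)$ records the largest entries of each column. This gives (1). Each condition in (2) says that no entry is positive, and then both $F(x)$ and $\tc(x)$ record the zero entries. Each condition in (3) says that for some $x$ all entries off the diagonal are negative.
\end{proof}

Thus $\pi$ matches the covectors containing $\Delta$ with the cells containing $0$. The next lemma accounts for all other covectors. For $L\subseteq[n]^2$ and $I\subseteq[n]$, put $L|_I=\{(j,i)\in L\mid i\in I\}$. Call this restriction \emph{admissible} if it contains a pair $(j,i)$ for every $j\in[n]$.

\begin{lemma}\label{lem:rounding}
Let $C$ be a Kleene star. The covectors of $C$ are exactly the admissible restrictions of the covectors $\tc(y)$ with $y\in\Q(C)$.
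\end{lemma}

\begin{proof}
Given $x$, round it up to the point $y$ with $y_j=\max_k(x_k-c_{kj})$. Then $y\ge x$, and the triangle inequality $c_{kj}\le c_{ki}+c_{ij}$ gives $y_j\ge y_i-c_{ij}$. Hence $y\in\Q(C)$ and
\[
  x_i-c_{ij}\;\le\;y_i-c_{ij}\;\le\;y_j .
\]
A pair $(j,i)$ lies in $\tc(x)$ when the two outer terms agree, that is, when $x_i=y_i$ and $(j,i)\in\tc(y)$. So $\tc(x)=\tc(y)|_I$ for $I=\{i\mid x_i=y_i\}$. This restriction is admissible because every maximum is attained.

Conversely, let $\tc(y)|_I$ be admissible, and obtain $x$ by subtracting $1$ from the coordinates of $y$ outside $I$. For each $j$, the maximizers of $y_k-c_{kj}$ in $I$ keep their value, and there is at least one. They are therefore the maximizers of $x_k-c_{kj}$. Thus $\tc(x)=\tc(y)|_I$.
\end{proof}

\begin{example}
Take $c<a+b$ in Example~\ref{ex:triangle}, and write a covector as $(L_1,L_2,L_3)$ with $L_i=\{j\mid(j,i)\in L\}$. The vertex of $\Q(C)$ where $2\to3$ and $1\to3$ are tight has covector $(1,2,123)$. Its proper admissible restrictions are $(\varnothing,2,123)$, $(1,\varnothing,123)$ and $(\varnothing,\varnothing,123)$. They label two rays that leave $\Q(C)$ at this vertex and the region between them.
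\end{example}

\begin{theorem}\label{thm:central}
Let $C$ range over the Kleene stars of full-dimensional polytropes in $\TA^{n-1}$. Then $\TC(C)\mapsto\sub(C)$ is a well-defined bijection from their tropical combinatorial types to the regular central subdivisions of the polytopes $P_G$, for $G$ a transitive digraph on $[n]$. Two such polytropes are tropically equivalent if and only if their subdivisions differ by a permutation of coordinates.
\end{theorem}

\begin{proof}
\emph{The subdivision $\sub(C)$ is central.} By Lemma~\ref{lem:dictionary}(3), $\{0\}$ is a cell. For any $x$, Lemma~\ref{lem:rounding} gives $y\in\Q(C)$ with $\tc(x)\subseteq\tc(y)$. Then
\[
  F(x)\subseteq\pi(\tc(x))\subseteq\pi(\tc(y))=F(y)\ni0 .
\]

\emph{Every regular central subdivision occurs.} Let $C$ be any weight matrix with transitive digraph $G$ for which $\sub(C)$ is central. Then $\Q(C)$ is full-dimensional by Lemma~\ref{lem:dictionary}(3). If $c_{ik}+c_{kj}<\infty$, then $e_i-e_j\in A_G$ by transitivity. This point lies in a maximal cell $F(y)$, which also contains $0$. So $y\in\Q(C)$ and
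\[
  c_{ij}=y_i-y_j=(y_i-y_k)+(y_k-y_j)\le c_{ik}+c_{kj}.
\]
Thus $C$ is a Kleene star, and $\Q(C)=\tconv(C)$ is a polytrope.

\emph{Type and subdivision determine each other.} By Lemma~\ref{lem:rounding}, the type is determined by its covectors containing $\Delta$. By centrality, the subdivision is determined by its cells containing $0$. These two families correspond under $\pi$.

\emph{Equivalence.} A restriction $\tc(y)|_I$ with $y\in\Q(C)$ can be a perfect matching only if $I=[n]$, and then it contains $\Delta$. So $\Delta$ is the only perfect matching in each type. A tropical equivalence $(\tau,\sigma)$ therefore fixes $\Delta$, which means $\tau=\sigma$. Finally, applying one permutation to both the rows and the columns of $C$ acts in this way on $\TC(C)$ and permutes the coordinates of $\sub(C)$.
\end{proof}

\section{Weighted transitive reduction}\label{sec:reduction}

Let $C$ be the weight matrix of a DAG $G$, labeled so that $j<i$ for each edge $j\to i$. For $j<i$, the least weight of a path from $j$ to $i$ with two or more edges is
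\[
  m_{ij}=\min_{j<k<i}\,(c^\star_{ik}+c^\star_{kj}),
\]
where an empty minimum is $\infty$. Hence $c^\star_{ij}=\min(c_{ij},m_{ij})$, and $j\to i\in G^\flat$ if and only if $c^\star_{ij}<m_{ij}$. In that case $c^\star_{ij}=c_{ij}$. Let $C^\flat$ be the weight matrix of $G^\flat$ with the weights inherited from $G$.

\begin{theorem}\label{thm:reduction}
Let $C$ be the weight matrix of a DAG $G$. A weight matrix $B$ satisfies $\Q(B)=\Q(C)$ if and only if
\[
  b_{ij}=c_{ij}\ \text{ for } j\to i\in G^\flat
  \qquad\text{and}\qquad
  b_{ij}\ge c^\star_{ij}\ \text{ for all other } i\neq j.
\]
In particular, $\Q(C^\flat)=\Q(C)$, and every weighted digraph defining this polytrope contains $G^\flat$ with the same weights.
\end{theorem}

\begin{proof}
Either side of the equivalence implies $B\ge C^\star$, the first by Proposition~\ref{prop:cell}. So we may assume that all edges of $B$ also increase the label. By the same proposition, $\Q(B)=\Q(C)$ if and only if $B^\star=C^\star$. The recursion
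\[
  b^\star_{ij}=\min\Bigl(b_{ij},\ \min_{j<k<i}(b^\star_{ik}+b^\star_{kj})\Bigr)
\]
determines $B^\star$ by induction on $i-j$. So $B^\star=C^\star$ if and only if $C^\star$ solves it, that is,
\[
  c^\star_{ij}=\min(b_{ij},m_{ij})\qquad\text{for all } j<i.
\]
For $j\to i\in G^\flat$ we have $c^\star_{ij}=c_{ij}<m_{ij}$, and this equation says $b_{ij}=c_{ij}$. Otherwise $c^\star_{ij}=m_{ij}$, and it says $b_{ij}\ge c^\star_{ij}$.
\end{proof}

The weights defining $\Q(C)$ thus form a product of points and intervals $[c^\star_{ij},\infty]$. This is the compactified cone of \cite[Theorem 4.9]{AF}.

The polytrope of a DAG is full-dimensional, since $-t(1,2,\dots,n)$ is an interior point for large $t$. Its type can also be read off from the reduction.

\begin{corollary}\label{cor:flat}
Let $C$ be the weight matrix of a DAG. The type of $\Q(C)$ and the set of cells of $\sub(C^\flat)$ containing $0$ determine each other.
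\end{corollary}

\begin{proof}
Let $y\in\Q(C)$ and $(j,i)\in L=\tc(y,C^\star)$. The inequalities $y_i-y_k\le c^\star_{ik}$ and $y_k-y_j\le c^\star_{kj}$ are both tight if and only if $c^\star_{ij}=c^\star_{ik}+c^\star_{kj}$. Now $L$ is a partial order on $[n]$, by the triangle inequality and acyclicity. So its covering pairs are exactly its pairs that are edges of $G^\flat$, and these form $\tc(y,C^\flat)\setminus\Delta$. A finite partial order and its covering pairs determine each other. The claim follows from Lemma~\ref{lem:dictionary}(2) for $C^\flat$ and Lemma~\ref{lem:rounding} for $C^\star$.
\end{proof}

In particular, the type is constant on each relatively open cone of the open strata in \cite[Section 4.2]{AF}, because $C=C^\flat$ there and $\sub(C)$ does not change.

\section{Outlook}

For a DAG, the proofs above reduce the type of the polytrope to a family of partial orders on the nodes, one for each nonempty face. They do not say which families occur. An answer could help with the enumeration begun in \cite[Section 5]{AF}.

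\begin{question}
Is there an order-theoretic description of the families of partial orders that arise from weighted DAGs on $n$ nodes?
\end{question}

\end{document}
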